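# On the Exact Order of Errors in Multiple Hypothesis Testing with Rejection Option

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find, up to constant factors, the optimal error probabilities of multiple hypothesis testing (HT) with a rejection option for arbitrarily varying sources (AVS). The states may be fixed in advance (oblivious) or chosen from past outputs (adaptive). The two models have the same error exponents, but their errors turn out to differ by a power of the sample size $N$. For oblivious states the classical factor $N^{-1/2}$ persists. For adaptive states it becomes $N^{-\theta/2}$, where $\theta$ is a single-letter ratio of two curvatures that can take any value in $(0,1)$. This holds for all AVS's with positive probabilities, outside finitely many values of each prescribed reliability, and one test attains all the optimal orders. We also find the order at regular points of the full reliability region, and show that tests based on types can lose the whole polynomial factor. In a ternary example the optimal error has order $N^{-3/7}(9/11)^N$.

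## I. Introduction

A content identification system must name the item behind a query or declare that no item fits, even when an opponent partly controls the statistics of the data. Grigoryan, Harutyunyan, Voloshynovskiy and Koval [1] modelled this as multiple HT with rejection for AVS's. They studied the tradeoff among error exponents, or reliabilities, following Haroutunian [2] and Tuncel [3] for discrete memoryless sources (DMS) and Fu and Shen [4] for two AVS's. Contaminated samples were treated later in [5]. In [1] and [4] the states are fixed in advance. Brandão, Harrow, Lee and Peres [6] let them depend on past outputs and proved that the Stein and Chernoff exponents do not change. The same holds for the whole tradeoff between two exponents [7], [8]. At this precision adaptivity is useless, and the type of the sample is all that a test needs.

Exponents do not detect powers of $N$. For DMS's these powers are known from Bahadur and Ranga Rao [9] and Csiszár and Longo [10]. They carry over to classes with a least favourable pair in the sense of Huber and Strassen [11]. A general AVS has no such pair, because its hardest mixture changes with the required reliability. For such sources the best results known to us are the exponents and Chernoff-type bounds, as in [6], [12].

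We determine the missing powers. For two sources with convex hulls $\mathcal W_1,\mathcal W_2$, the exponents come from
$$\Psi(\mu)=\max_{W_1\in\mathcal W_1,\,W_2\in\mathcal W_2}\log\sum_xW_1(x)^{1-\mu}W_2(x)^{\mu}.$$
The number $\theta$ is the second derivative of this expression with the maximizing pair held fixed, divided by $\Psi''(\mu)$. Theorem 1 proves this, in a form valid for any number of hypotheses. Theorems 2 and 3 apply it to the two problems posed in [1]. Theorem 4 shows that an optimal test may have to use the order of the observations, and Theorem 5 identifies when $\theta<1$.

Anomalous powers are known for martingales whose variance is controlled at no cost [13], [14]. There the power is given implicitly by a nonlinear equation. Here the opponents pay to control a drift, and the power is explicit. Our telescoping argument follows the Lindeberg-type method of Peng's central limit theorem [15]. We do not determine the constant factors, or the order at the exceptional points excluded below.

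## II. Models of source and HT

Let $\mathcal X$ and $\mathcal S$ be finite sets of letters and states. Under the hypothesis $H_m$, $m=1,\dots,M$, state $s$ emits the letter $x$ with probability $G_m(x|s)>0$. Let $\mathcal W_m$ be the convex hull of the probability distributions (PD) $G_m(\cdot|s)$. We assume that $M\ge2$ and that the hulls are pairwise disjoint. Put $D(Q\|\mathcal W_m)=\min_{W\in\mathcal W_m}D(Q\|W)$.

Under $H_m$ the law of $\mathbf x\in\mathcal X^N$ is an unknown member of a class $\mathcal F_m^N$.

- **Oblivious states**, as in [1]: $\mathcal F_m^N$ is the convex hull of the laws $\prod_nG_m(x_n|s_n)$, $\mathbf s\in\mathcal S^N$.
- **Adaptive states**, as in [6]: $\mathcal F_m^N$ consists of all $P$ with $P(\cdot|x_1,\dots,x_{n-1})\in\mathcal W_m$ for every past.

Both classes are compact and convex, and contain $W^N$ for $W\in\mathcal W_m$. The first is a subset of the second. Write $\pi_m(\mathcal C)=\max_{P\in\mathcal F_m^N}P(\mathcal C)$.

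A test $\varphi_N$ partitions $\mathcal X^N$ into sets $\mathcal A^l$, one for each decision $l\in\{1,\dots,M,R\}$, where $R$ is rejection. Its errors are
$$\alpha_{l,m}=\pi_m(\mathcal A^l)\quad(l\ne m),\qquad\alpha_m=\pi_m(\mathcal X^N\setminus\mathcal A^m).$$

**Definition 1.** The *risk* of an array of reliabilities $\mathbf E=(E_{l,m})_{l\neq m}$, including $l=R$, is
$$r_N(\mathbf E)=\min_{\varphi_N}\max_{l\ne m}e^{NE_{l,m}}\alpha_{l,m}(\varphi_N).$$
The array is *achievable* if $\limsup N^{-1}\log r_N(\mathbf E)\le0$.

Logarithms are natural. The letters $c,C$ denote positive constants independent of $N$. The sign $\asymp$ means that the ratio of the two sides lies between such constants. All estimates are for large $N$.

## III. Basic Properties

Fix $J\subset\{1,\dots,M\}$ with $k=|J|\ge2$. For $z\in\mathbb R^J$ define the *overlap*
$$V_N^J(z)=\max_{P_m\in\mathcal F_m^N}\sum_{\mathbf x}\min_{m\in J}e^{z_m}P_m(\mathbf x).$$
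The usual Kraft–Le Cam duality takes the following form.

**Lemma 1.** Every partition $(\mathcal C_m)_{m\in J}$ of $\mathcal X^N$ satisfies $\sum_me^{z_m}\pi_m(\mathcal C_m)\ge V_N^J(z)$. For some partition this sum is at most $kV_N^J(z)$.

*Proof.* The first claim is immediate. For the second, apply the minimax theorem to $\sum_{m,\mathbf x}\phi_m(\mathbf x)e^{z_m}P_m(\mathbf x)$, where each $\phi(\mathbf x)$ is a PD on $J$. Take an optimal $\phi$ and put $\mathbf x$ into a set $\mathcal C_m$ with $\phi_m(\mathbf x)\ge1/k$. ∎

For a PD $\lambda$ on $J$ and a tuple $\mathbf W\in\prod_{m\in J}\mathcal W_m$, put
$$\mathbf W^\lambda(x)=\prod_mW_m(x)^{\lambda_m},\qquad\psi(\lambda,\mathbf W)=\log\sum_x\mathbf W^\lambda(x),\qquad\Psi_J(\lambda)=\max_{\mathbf W}\psi(\lambda,\mathbf W).$$
The function $\Psi_J$ is convex. The maximizing tuples are called *least favourable* and form the set $\mathcal O(\lambda)$. The *tilted PD* of $\mathbf W$ is $Q_{\lambda,\mathbf W}=e^{-\psi}\mathbf W^\lambda$, written $Q$ when no confusion can arise.

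Let $\mathcal Z=\{z\in\mathbb R^J:\sum z_m=0\}$, and let $\bar z$ be the orthogonal projection of $z$ on $\mathcal Z$. Let $L_{\mathbf W}(x)$ be the projection of $(\log W_m(x))_m$. Derivatives in $\lambda$ are taken along $\mathcal Z$. The gradient of $\psi$ is $\mathbb E_QL_{\mathbf W}$, and its Hessian is $\Sigma_{\mathbf W}=\operatorname{Cov}_QL_{\mathbf W}$.

For $\rho\in\mathbb R^J$ define
$$\Delta_J(\rho)=-\min_\lambda[\Psi_J(\lambda)+\lambda\cdot\rho]=\min_{Q}\max_{m\in J}[D(Q\|\mathcal W_m)-\rho_m].\tag{1}$$
The second form follows from the identity $\sum\lambda_mD(Q\|W_m)=D(Q\|Q_{\lambda,\mathbf W})-\psi$ and the minimax theorem. In both models
$$V_N^J(N\rho)=e^{-N\Delta_J(\rho)+o(N)}.\tag{2}$$
For the upper bound, replace the minimum by the $\lambda$-weighted geometric mean and sum over $x_N,x_{N-1},\dots$ in turn. For the lower bound, use memoryless laws and one type class.

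We use Danskin's theorem [16]: a one-sided derivative of the maximum of a $C^1$ family over a compact set equals the largest such derivative among the maximizers.

**Lemma 2.** Let all $\lambda_m>0$.

(a) All $\mathbf W\in\mathcal O(\lambda)$ have the same function $L=L_{\mathbf W}$, and their means $\mathbb E_QL$ fill the subdifferential $\partial\Psi_J(\lambda)$.

(b) If $\mathbf W\in\mathcal O(\lambda)$ and $U\in\mathcal W_m$, then $\sum_xU(x)Q(x)/W_m(x)\le1$.

*Proof.* The weighted geometric mean is concave, and strictly so except along rays from the origin. Hence $\mathcal O(\lambda)$ is convex, and any two of its members are proportional at each $x$. So they share $L$, and $Q$ is affine on $\mathcal O(\lambda)$. The means therefore form a convex set, which is $\partial\Psi_J(\lambda)$ by Danskin's theorem. Part (b) is the first-order condition for a maximum in $W_m$. ∎

**Definition 2.** A point $\lambda$ with positive entries is *nonsingular* if the values of $L$ affinely span $\mathcal Z$, that is, if $\Sigma_{\mathbf W}>0$ on $\mathcal O(\lambda)$. It is *regular* if, in addition, it has a neighbourhood on which $\Psi_J$ is $C^3$ and $\mathcal O(\cdot)$ is continuous in the Hausdorff metric.

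By positivity, $\psi$ is analytic near a compact polytope. Sets and functions defined from such functions by extrema, quotients and limits are globally subanalytic. We need the following facts about this class [17].

- A subanalytic subset of the line is a finite union of points and intervals.
- A subanalytic function of one variable is $C^3$ off a finite set. If it tends to zero as $t\downarrow0$, it is $O(t^\eta)$ for some $\eta>0$.
- A subanalytic family of nonempty sets has a subanalytic selection.

**Lemma 3.** If $k=2$, every positive $\lambda$ is nonsingular, and all but finitely many are regular.

*Proof.* Since the hulls are disjoint, $L$ is not constant. The function $\Psi_J$ is $C^3$ off a finite set. The map $\mathcal O$ is upper semicontinuous with compact values, so by Fort's theorem [18] its points of continuity are dense. Its points of discontinuity form a subanalytic set, which must then be finite. ∎

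Finally, we need three facts on sums. Let $d=|\mathcal X|-1$, let $Q>0$, and let $Y:\mathcal X\to\mathcal Z$ have mean zero and nonsingular covariance under $Q$. For a vector $t$ of letter counts write $t\cdot Y=\sum_xt(x)Y(x)$.

**(P1)** By Stirling's formula, every count vector within $O(\sqrt N)$ of $NQ$ has $Q^N$-probability of order $N^{-d/2}$. For a large constant $b$ and all $y\in\mathcal Z$ with $|y|\le N^{1/3}$, at least $cN^{(d-k+1)/2}$ count vectors satisfy
$$|t-NQ|\le\sqrt N,\qquad|y+t\cdot Y|\le b.\tag{3}$$
To see this, round the real solutions of $y+t\cdot Y=0$, $\sum_xt(x)=N$, $|t-NQ|\le\sqrt N/2$. They form a disc of dimension $d-k+1$ and radius of order $\sqrt N$.

**(P2)** If $X_1,\dots,X_N$ are independent and all letter probabilities are bounded below, then $\sum Y(X_n)$ falls in any given unit ball with probability $O(N^{-(k-1)/2})$. For uniform letters this is Esseen's concentration bound [19]. In general, write each law as a mixture giving a fixed weight to the uniform PD. Then condition on which letters are uniform and on the values of the others. A fixed fraction is uniform, except with exponentially small probability.

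**(P3)** Suppose a real process $Z_n$ has increments bounded by $B$, and at every step has conditional drift at least $\kappa>0$ towards zero. Then, for small $\delta>0$,
$$\mathbb Ee^{\delta|Z_n|}\le(1-\delta\kappa/2)^ne^{\delta|Z_0|}+C.$$
Indeed, the conditional mean of $e^{\delta|Z_{n+1}|}$ is at most $(1-\delta\kappa+\delta^2B^2)e^{\delta|Z_n|}$ if $|Z_n|\ge B$, and at most $e^{2\delta B}$ otherwise.

## IV. Region of Achievable Reliabilities

Our main result gives the exact order of the overlap.

**Theorem 1.** Suppose the first minimum in (1) is attained at a nonsingular $\lambda$. Then, uniformly in $y\in\mathbb R^J$ with $|y|\le N^{1/3}$,
$$V_N^J(N\rho+y)\asymp N^{-\theta/2}\,e^{-N\Delta_J(\rho)+\lambda\cdot y}\tag{4}$$
in each of the following cases.

(i) The states are oblivious, and $\theta=k-1$.

(ii) The states are adaptive, $\lambda$ is regular, and
$$\theta=\min_{\mathbf W\in\mathcal O(\lambda)}\operatorname{tr}\big(\Gamma^{-1}\Sigma_{\mathbf W}\big),\qquad\Gamma=\nabla^2\Psi_J(\lambda).\tag{5}$$

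(iii) The states are adaptive, $k=2$, the point $-\bar\rho$ is interior to the interval $\partial\Psi_J(\lambda)$, and $\theta=0$.

In (ii) we have $\Psi_J\ge\psi(\cdot,\mathbf W)$ with equality at $\lambda$. Hence $\Gamma\ge\Sigma_{\mathbf W}>0$ and $0<\theta\le k-1$.

*Proof.* We drop the index $J$ and write $\Delta=\Delta_J(\rho)$. Adding a number $a$ to all entries of $z$ multiplies $V_n(z)$ by $e^a$. So we can define functions $u_n$ on $\mathcal Z$ by
$$V_n(n\rho+y)=e^{-n\Delta+\lambda\cdot y}\,u_n(\bar y).$$
We must show that $u_N(\bar y)\asymp N^{-\theta/2}$. Since all $\lambda_m>0$, the function $u_0(y)=\exp(\min_my_m-\lambda\cdot y)$ satisfies
$$e^{-C|y|}\le u_0(y)\le e^{-c|y|},\qquad y\in\mathcal Z.\tag{6}$$
Put $Y_{\mathbf W}=L_{\mathbf W}+\bar\rho$. These functions are bounded uniformly over all tuples.

*Case (i).* As $-\bar\rho\in\partial\Psi(\lambda)$, Lemma 2(a) gives $\mathbf W\in\mathcal O(\lambda)$ with $\mathbb E_QY_{\mathbf W}=0$. With $S_N=\sum_nY_{\mathbf W}(x_n)$,
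$$\min_me^{N\rho_m+y_m}W_m^N(\mathbf x)=e^{-N\Delta+\lambda\cdot y}\,Q^N(\mathbf x)\,u_0(\bar y+S_N).\tag{7}$$
Summing over $\mathbf x$ and using (6) and (P1) proves the lower bound.

For the upper bound, let $\mathcal C_m$ be the set where $m$ attains the minimum in (7), with ties broken arbitrarily. For every state vector,
$$e^{N\rho_m+y_m}G_m^N(\mathcal C_m|\mathbf s)\le e^{-N\Delta+\lambda\cdot y}\sum_{\mathbf x}u_0(\bar y+S_N)\prod_n\frac{G_m(x_n|s_n)Q(x_n)}{W_m(x_n)}.$$
By Lemma 2(b), each factor in the product has total mass at most one. Normalizing the factors can only increase the sum, so by (6) and (P2) it is $O(N^{-(k-1)/2})$. Lemma 1 completes this case.

*The adaptive recursion.* An adaptive law consists of a first-letter PD and a freely chosen continuation after each letter. Therefore
$$V_n(z)=\max_{\mathbf W}\sum_xV_{n-1}\big((z_m+\log W_m(x))_m\big).$$
Equivalently, $u_n=Tu_{n-1}$, where
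$$Tu(y)=\max_{\mathbf W}\sum_xe^{-\Psi(\lambda)}\mathbf W^\lambda(x)\,u\big(y+Y_{\mathbf W}(x)\big).\tag{8}$$
The weights in (8) sum to at most one, and to exactly one on $\mathcal O(\lambda)$. On nonnegative functions, $T$ and its powers are monotone, positively homogeneous and countably subadditive, and they commute with translations. In particular,
$$|T^nu-T^nv|\le T^n|u-v|.\tag{9}$$

*Case (iii).* Since $u_0\le1$, we have $u_N\le1$. By Lemma 2(a), there are two least favourable pairs whose means $\mathbb E_QY_{\mathbf W}$ have opposite signs. At each application of (8), use the one that drifts towards zero. This gives $u_N(\bar y)\ge\mathbb Eu_0(Z_N)$ for a process as in (P3), with $Z_0=\bar y$. By (P3), $\mathbb E|Z_N|\le C$. Then (6) and Jensen's inequality give $u_N(\bar y)\ge c$.

*Case (ii), step 1: an expansion.* Put $\|y\|^2=y\cdot\Gamma^{-1}y$. For small $\xi\in\mathcal Z$ and $\varepsilon\ge0$, define
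$$F(\xi,\varepsilon)=\log\max_{\mathbf W}\sum_xe^{-\Psi(\lambda)}\mathbf W^\lambda(x)\exp\Big\{\xi\cdot Y_{\mathbf W}(x)-\frac\varepsilon2\|Y_{\mathbf W}(x)\|^2\Big\}.$$
Since $\nabla\Psi(\lambda)=-\bar\rho$,
$$F(\xi,0)=\Psi(\lambda+\xi)-\Psi(\lambda)+\xi\cdot\bar\rho=\tfrac12\,\xi\cdot\Gamma\xi+O(|\xi|^3).$$

The function $F$ is convex in $\varepsilon$. By Danskin's theorem, the quotient $q(\xi,\varepsilon)=[F(\xi,\varepsilon)-F(\xi,0)]/\varepsilon$ decreases, as $\varepsilon\downarrow0$, to
$$-\frac12\min_{\mathbf W\in\mathcal O(\lambda+\xi)}\mathbb E_{Q_{\lambda+\xi,\mathbf W}}\|Y_{\mathbf W}\|^2.$$
By regularity, this limit is continuous in $\xi$ near zero. At $\xi=0$ it equals $-\theta/2$, because $Y_{\mathbf W}$ then has mean zero for every least favourable tuple. By Dini's theorem the convergence is locally uniform. Hence
$$\omega(t)=\sup\{|q(\xi,\varepsilon)+\theta/2|:\ |\xi|\le t,\ 0<\varepsilon\le t\}$$
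tends to zero with $t$. This function is subanalytic, so $\omega(t)=O(t^\eta)$ for some $\eta>0$. Thus
$$F(\xi,\varepsilon)=\tfrac12\,\xi\cdot\Gamma\xi-\tfrac12\theta\varepsilon+O\big(|\xi|^3+\varepsilon(|\xi|+\varepsilon)^\eta\big).\tag{10}$$

*Step 2: one application of $T$.* Let
$$g_\tau(y)=\tau^{-\theta/2}e^{-\|y\|^2/(2\tau)},\qquad\gamma=\min(1/5,\,2\eta/5).$$
We claim that, for all large real $\tau$ and everywhere on $\mathcal Z$,
$$|Tg_\tau-g_{\tau+1}|\le C\tau^{-1-\gamma}g_{2\tau}.\tag{11}$$
Expanding the square gives $Tg_\tau(y)=g_\tau(y)\exp F(-\Gamma^{-1}y/\tau,\,1/\tau)$.

Suppose first that $\|y\|\le\tau^{3/5}$. By (10) and direct expansion, both $\log(Tg_\tau/g_\tau)$ and $\log(g_{\tau+1}/g_\tau)$ equal
$$\frac{\|y\|^2}{2\tau^2}-\frac{\theta}{2\tau}+O(\tau^{-1-\gamma}).$$
Since $g_{\tau+1}\le2^{\theta/2}g_{2\tau}$, inequality (11) follows.

Suppose next that $\|y\|>\tau^{3/5}$. The steps in (8) are bounded, so both $Tg_\tau(y)$ and $g_{\tau+1}(y)$ are at most
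$$\tau^{-\theta/2}e^{-3\|y\|^2/(8\tau)}\le2^{\theta/2}e^{-\tau^{1/5}/8}g_{2\tau}(y).$$
This proves (11).

*Step 3: iteration.* We show by induction on $n$ that, for a large fixed $\tau_0$,
$$|T^ng_\tau-g_{\tau+n}|\le\tfrac14(\tau+n)^{-\theta/2}\qquad\text{for all }\tau\ge\tau_0.\tag{12}$$
The case $n=0$ is trivial. Telescoping with (9) and (11) gives
$$|T^ng_\tau-g_{\tau+n}|\le C\sum_{j=0}^{n-1}(\tau+j)^{-1-\gamma}\,T^{n-1-j}g_{2(\tau+j)}.$$
We have $2(\tau+j)+(n-1-j)\ge\tau+n$. The induction hypothesis therefore bounds each $T^{n-1-j}g_{2(\tau+j)}$ by $2(\tau+n)^{-\theta/2}$. The induction closes once $\tau_0$ is so large that $2C\sum_{j\ge0}(\tau_0+j)^{-1-\gamma}\le1/4$.

*Step 4: the initial function.* By (6),
$$c\,g_{\tau_0}\le u_0\le C\sum_ve^{-c|v|}g_{\tau_0}(\cdot-v),$$
where $v$ runs over a fixed full-rank lattice in $\mathcal Z$. Apply $T^N$ and use (12). The right inequality gives $u_N\le CN^{-\theta/2}$ everywhere. The left one gives $u_N(\bar y)\ge cN^{-\theta/2}$ for $|y|\le N^{1/3}$, because there $g_{\tau_0+N}(\bar y)\ge\frac12(\tau_0+N)^{-\theta/2}$. ∎

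We now pass from overlaps to tests. A *selection* $f$ assigns to each decision $l$ a hypothesis $f(l)\ne l$. Let $J_f$ be its image, which has at least two elements, and put $\rho_m^f=\min\{E_{l,m}:f(l)=m\}$. By (1),
$$\Delta(\mathbf E):=\min_f\Delta_{J_f}(\rho^f)=\min_Q\max_l\min_{m\ne l}[D(Q\|\mathcal W_m)-E_{l,m}].$$
Call $f$ *critical* if it attains the first minimum. Call $\mathbf E$ *regular* if, for every critical $f$, some minimizer $\lambda$ in (1) has two properties.

1. Its support $K$ has at least two elements, and $\lambda$ is regular for $\Psi_K$.
2. The other hypotheses are slack. That is, for each $m\in J_f\setminus K$ there is $U_m\in\mathcal W_m$ with $D(Q\|U_m)-\rho_m^f<\Delta(\mathbf E)$ for all least favourable tilted PD's $Q$.

Let $\theta_f$ be the number that Theorem 1 assigns to $K$ and $\lambda$.

**Theorem 2.** In both models $r_N(\mathbf E)=e^{-N\Delta(\mathbf E)+o(N)}$, so $\mathbf E$ is achievable if and only if $\Delta(\mathbf E)\ge0$. If $\mathbf E$ is regular, then
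$$r_N(\mathbf E)\asymp N^{-\theta/2}e^{-N\Delta(\mathbf E)},\qquad\theta=\min_{f\ \mathrm{critical}}\theta_f.$$

The first statement is the AVS form of the region in [3]. The second says that, at length $N$, all the reliabilities of a regular boundary point can be raised together by $\frac{\theta\log N}{2N}+O(1/N)$, and by no more.

*Proof.* Write $V^f=V_N^{J_f}(N\rho^f)$. We first show that $r_N(\mathbf E)\asymp\max_fV^f$.

For the direct part, take for each $f$ the partition $(\mathcal C_m^f)$ of Lemma 1. Say that $\mathbf x$ *clears* $(l,m)$ if $\mathbf x\in\mathcal C_m^f$ for some $f$ with $\rho_m^f\ge E_{l,m}$. For every $\mathbf x$ there is a decision $l$ such that all pairs $(l,m)$, $m\ne l$, are cleared. Otherwise we could choose $f$ with every $(l,f(l))$ uncleared. But $\mathbf x$ lies in some $\mathcal C_m^f$, and the pair that defines $\rho_m^f$ is then cleared. Taking such a decision gives $\alpha_{l,m}\le Me^{-NE_{l,m}}\sum_fV^f$.

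For the converse, apply Lemma 1 to the sets $\bigcup_{l:f(l)=m}\mathcal A^l$ of an optimal test. This gives $V^f\le(M+1)r_N(\mathbf E)$. The first statement now follows from (2).

For the second, only critical selections matter. Fix one, and write $J=J_f$, $\rho=\rho^f$ and $\Delta=\Delta(\mathbf E)$. Then $\Delta_K(\rho)=\Delta$, so by Theorem 1 it suffices to prove $V_N^J\asymp V_N^K$ at $N\rho$. Clearly $V_N^J\le V_N^K$.

Take laws $P_j$, $j\in K$, that attain $V_N^K$. Put $A=\min_{j\in K}e^{N\rho_j}P_j(\mathbf x)$, and $B_m=e^{N\rho_m}U_m^N(\mathbf x)$ for $m\in J\setminus K$. For $\delta>0$,
$$\min(A,\min_mB_m)\ge A-\sum_mA^{1+\delta}B_m^{-\delta}.$$
As in (2), $\sum_{\mathbf x}A^{1+\delta}B_m^{-\delta}\le e^{N\chi_m(\delta)}$, where
$$\chi_m(\delta)=\log\max_{\mathbf W}\sum_x\big(e^{\lambda\cdot\rho}\mathbf W^\lambda(x)\big)^{1+\delta}\big(e^{\rho_m}U_m(x)\big)^{-\delta}.$$
Here $\chi_m(0)=-\Delta$. By Danskin's theorem and slackness,
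$$\chi_m'(0+)=\max_{\mathcal O(\lambda)}D(Q\|U_m)-\rho_m-\Delta<0.$$
For small $\delta$, the subtracted terms are therefore exponentially smaller than $V_N^K$. ∎

## V. Optimal decision schemes

As in [1], [2], we now prescribe reliabilities $E_m>0$ for the total errors $\alpha_m$ and minimize the errors of confusion. For hypotheses $l\neq m$ put
$$\mathcal B_m=\{Q:D(Q\|\mathcal W_m)\le E_m\},\qquad E_{l,m}^*=\min_{Q\in\mathcal B_l}D(Q\|\mathcal W_m).$$
Assume that the sets $\mathcal B_m$ are pairwise disjoint, so that $E_{l,m}^*>E_m$.

For $J=\{l,m\}$ write $\lambda=(1-\mu,\mu)$ and regard $\Psi_J$ as a function $\Psi(\mu)$. It is strictly convex because the hulls are disjoint. Let $\Lambda_\mu=\log(W_m/W_l)$ be the least favourable log-likelihood ratio, which is unique by Lemma 2(a).

Take $\rho=(E_l,E_{l,m}^*)$. Then $\Delta_J(\rho)=0$. The function minimized in (1) is positive at both endpoints, so it has a unique minimizer $\mu_{l,m}\in(0,1)$. At $\mu=\mu_{l,m}$ define
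$$\theta_{l,m}=\begin{cases}1,&\text{oblivious states},\\[2pt]\min_{\mathcal O(\mu)}\operatorname{Var}_Q\Lambda_\mu\,\big/\,\Psi''(\mu),&\text{adaptive states, }\mu\text{ regular},\\[2pt]0,&\text{adaptive states, }\Psi\text{ has a corner at }\mu,\end{cases}$$
and put
$$\beta_{l,m}=N^{-\theta_{l,m}/(2\mu_{l,m})}\,e^{-NE_{l,m}^*}.$$

**Theorem 3.** In the adaptive model, exclude a finite set of values of each $E_l$, depending only on the sources. In the oblivious model, exclude nothing. Then there is a sequence of tests such that, for all hypotheses $l\ne m$,
$$\alpha_m\le e^{-NE_m},\qquad\alpha_{l,m}\asymp\beta_{l,m},\qquad\alpha_{R,m}\asymp e^{-NE_m}.$$
Conversely, every test with $\alpha_l\le e^{-NE_l}$ has $\alpha_{l,m}\ge c\beta_{l,m}$.

*Proof.* Theorem 1 applies to $(l,m)$ unless the states are adaptive, $\mu$ is irregular, and $-\bar\rho$ is an endpoint of $\partial\Psi_J(\lambda)$. By Lemma 3, this leaves finitely many pairs $(\lambda,\bar\rho)$. Each determines $\rho$ through $\Psi_J(\lambda)+\lambda\cdot\rho=0$. We exclude the resulting values of $E_l$.

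For constants $A,B$, take $y=\big(A,\ \frac{\theta_{l,m}}{2\mu}\log N+B\big)$. Then (4) gives
$$V_N^J(N\rho+y)\asymp e^{(1-\mu)A+\mu B},\tag{13}$$
with implied constants independent of $A$ and $B$.

For the direct part, take $A=\log(2M)$, and take $B$ so negative that the overlap in (13) is at most $1/2$. Lemma 1 gives a set $\mathcal C_{l,m}$ with
$$\pi_l(\mathcal X^N\setminus\mathcal C_{l,m})\le\frac{e^{-NE_l}}{2M},\qquad\pi_m(\mathcal C_{l,m})\le e^{-B}\beta_{l,m}.$$
Let $\mathcal D_l=\bigcap_{m\ne l}\mathcal C_{l,m}$. Accept $H_l$ if $\mathbf x$ lies in $\mathcal D_l$ and in no other $\mathcal D_m$, and reject in all other cases. Then $\alpha_{l,m}\le C\beta_{l,m}$. Moreover, since $E_{m,l}^*>E_l$,
$$\alpha_l\le\tfrac12e^{-NE_l}+C\sum_{m\ne l}\beta_{m,l}\le e^{-NE_l}.$$

For the converse, suppose that $\alpha_l\le e^{-A-NE_l}$ for a constant $A\ge0$. Choose $B=B_0-(1-\mu)A/\mu$, with $B_0$ so large that the overlap in (13) is at least $2$. Lemma 1, applied to the complement of $\mathcal A^l$ and to $\mathcal A^l$, gives $1+e^B\alpha_{l,m}/\beta_{l,m}\ge2$. Hence
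$$\alpha_{l,m}\ge e^{-B_0+(1-\mu)A/\mu}\beta_{l,m}.$$
Taking $A=0$ proves the converse. Taking $A$ large shows that the test constructed above has $\alpha_l\ge ce^{-NE_l}$. Its errors of confusion under $H_l$ are $o(e^{-NE_l})$, so $\alpha_{R,l}\asymp e^{-NE_l}$. ∎

The schemes of [1] depend only on the type of the sample. So does any likelihood ratio test between memoryless laws. Against adaptive states, all such tests can lose the polynomial factor.

**Theorem 4.** Let the states be adaptive and $J=\{1,2\}$. Suppose the first minimum in (1) is attained at a positive $\lambda$, and let $(W_1,W_2)\in\mathcal O(\lambda)$ satisfy $\mathbb E_QL=-\bar\rho$. Suppose that for $m=1,2$ there is a function $a_m$ with
$$W_m(1\pm a_m)\in\mathcal W_m,\qquad\mathbb E_Q[a_m\Lambda_\mu]\ne0.\tag{14}$$
Then, for $|y|\le N^{1/3}$, every partition $(\mathcal C_1,\mathcal C_2)$ into unions of type classes satisfies
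$$\sum_me^{N\rho_m+y_m}\pi_m(\mathcal C_m)\ge c\,e^{-N\Delta_J(\rho)+\lambda\cdot y}.\tag{15}$$
In particular, if this holds at $\rho=(E_1,E_{1,2}^*)$, every type-based test with $\alpha_1\le e^{-NE_1}$ has $\alpha_{1,2}\ge ce^{-NE_{1,2}^*}$.

*Proof.* Identify $\mathcal Z$ with the line and put $Y=L+\bar\rho$. Let $\mathcal T$ be the set of count vectors satisfying (3) for $\bar y$, with $b$ large. By (P1), $|\mathcal T|\ge cN^{(d-1)/2}$. Fix $m$ such that $\mathcal C_m$ contains at least half of these type classes.

Lemma 2(b) gives $\mathbb E_Qa_m=0$. So $Q(1\pm a_m)$ are PD's, and under them $Y$ has means $\pm\kappa$ with $\kappa\ne0$. Consider any rule that chooses at each step among $Q$ and $Q(1\pm a_m)$, and let $\tilde P$ be its law. The same rule applied to $W_m$ and $W_m(1\pm a_m)$ gives a law $P\in\mathcal F_m^N$ with $P/\tilde P=W_m^N/Q^N$. By (7), it suffices to find a rule with
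$$\tilde P(t)\ge cN^{-(d-1)/2}\qquad\text{for all }t\in\mathcal T.\tag{16}$$

Use $Q$ for the first $N_1=\lfloor N/2\rfloor$ letters. Round $\bar y+S_{N_1}$ to the nearest multiple $j$ of $5b$. During the remaining $N_2$ steps, choose the signs so that $j$ plus the new partial sum of $Y$ drifts towards zero. The count vector $t'$ of this second phase depends on the first phase only through $j$.

Fix $|j|\le\sqrt N$. By (P3), $|j+t'\cdot Y|\le b$ with probability at least $3/4$. Also
$$t'=N_2Q+\nu Qa_m+\zeta,$$
where $\nu$ is the sum of the chosen signs and $\zeta$ is a martingale sum with $\mathbb E|\zeta|^2\le N$. Thus $|\zeta|\le2\sqrt N$ with probability at least $3/4$. When both events occur, the identity $t'\cdot Y=\nu\kappa+\zeta\cdot Y$ forces $\nu=O(\sqrt N)$. So with probability at least $1/2$,
$$|j+t'\cdot Y|\le b,\qquad|t'-N_2Q|\le C\sqrt N.$$

For such $t'$ and any $t\in\mathcal T$, the first-phase count $t-t'$ has probability at least $cN^{-d/2}$ by (P1). It leads to the value $j$, since $|\bar y+(t-t')\cdot Y-j|\le2b$. Summing over $t'$ and over the $c\sqrt N$ available values of $j$ proves (16).

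The last claim follows from (15) as in the converse of Theorem 3. ∎

## VI. Geometric interpretations

For two hypotheses, the graph of $\Psi$ is the upper envelope of the curves $\psi(\cdot,\mathbf W)$. The exponents depend only on its tangent line, which it shares with the touching curve. The power $\theta$ is the ratio of their curvatures. The next result traces the gap between them to the motion of the least favourable likelihood ratio.

**Theorem 5.** For adaptive states and all but finitely many $\mu\in(0,1)$,
$$\frac1\theta=1+\mu(1-\mu)\frac{\mathbb E_Q(\partial_\mu\Lambda_\mu)^2}{\operatorname{Var}_Q\Lambda_\mu},$$
where $Q$ is the tilted PD of a least favourable pair attaining the minimum in (5). Consequently, unless $\Lambda_\mu$ is independent of $\mu$, adaptive states increase the optimal error by a power of $N$ on an interval of reliabilities.

*Proof.* Choose such pairs $\mathbf W(\mu)$ subanalytically. Off a finite set, this curve is $C^2$ and stays locally in the relative interior of one face of $\mathcal W_1\times\mathcal W_2$. The gradient of $\psi(\mu,\cdot)$ at $\mathbf W(\mu)$ vanishes along that face.

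Put $\phi(\mu,t)=\psi(\mu,\mathbf W(t))$. Differentiating $\phi_t(\mu,\mu)=0$ gives $\phi_{\mu t}=-\phi_{tt}$ on the diagonal. Therefore
$$\Psi''=\phi_{\mu\mu}-\phi_{tt}=\operatorname{Var}_Q\Lambda_\mu-\phi_{tt}.$$
The acceleration of the curve is parallel to the face and contributes nothing to $\phi_{tt}$. Direct differentiation then gives
$$\phi_{tt}=-\mu(1-\mu)\,\mathbb E_Q\big(\dot W_2/W_2-\dot W_1/W_1\big)^2,$$
which proves the formula.

The function $\Lambda_\mu$ is continuous in $\mu$, by its uniqueness and the upper semicontinuity of $\mathcal O$. If it is not constant, its derivative is nonzero on an interval of regular points. There $\theta<1$, and $E_1=\mu\Psi'(\mu)-\Psi(\mu)$ is strictly increasing. ∎

Informally, the opponents want the final log-likelihood ratio to land near the threshold. Chance spreads it at the rate $\operatorname{Var}_Q\Lambda_\mu$. By changing the least favourable pair, they can correct deviations on the wider scale set by $\Psi''$. Adaptive opponents gain from this at every time scale, and the gains multiply to a power of $N$.

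## VII. Results for ternary sources

Let $\mathcal X=\{-1,0,1\}$. Under $H_1$ the source has two states, with PD's
$$\tfrac1{11}(6,4,1)\qquad\text{and}\qquad\tfrac1{44}(15,28,1).$$
Under $H_2$ it has their mirror images. Then $\mathcal W_m=\{W_m(1+t_ma_m):-\frac12\le t_m\le1\}$, where
$$W_1=\tfrac1{22}(9,12,1),\qquad a_1=\big(\tfrac13,-\tfrac13,1\big),$$
and $W_2,a_2$ are the mirror images.

At $\mu=1/2$, the pair $(W_1,W_2)$ has $e^\psi=9/11$, $Q=\frac16(1,4,1)$ and $\Lambda(x)=hx$ with $h=2\log3$. Since $\mathbb E_Qa_1=\mathbb E_Qa_2=0$, the expansion of $\psi$ at $(\mu+\xi,t_1,t_2)$ has no terms linear in $t_1,t_2$. Its quadratic part is
$$\frac{\xi^2}2\operatorname{Var}_Q\Lambda+\xi\,\mathbb E_Q\big[\Lambda\big((1-\mu)t_1a_1+\mu t_2a_2\big)\big]-\frac{\mu(1-\mu)}2\mathbb E_Q(t_1a_1-t_2a_2)^2,\tag{17}$$
which here equals
$$\frac{h^2\xi^2}6+\frac{h\xi(t_1-t_2)}{18}-\frac{7t_1^2-10t_1t_2+7t_2^2}{216}.$$
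This is negative definite in $(t_1,t_2)$ at $\xi=0$. By concavity and the implicit function theorem, the least favourable pair is unique and analytic near $\mu=1/2$, so this point is regular.

The maximum over $t_1,t_2$ is attained at $t_1=-t_2=h\xi/2$ and equals $7h^2\xi^2/36$. Hence $\theta=(1/6)/(7/36)=6/7$. Condition (14) holds with $a_m/2$ in place of $a_m$. Lemma 1 and Theorems 1 and 4, applied at $\rho=0$, give the following orders for the least possible $\max(\alpha_1,\alpha_2)$.

| States | Tests allowed | Optimal error |
|---|---|---|
| oblivious | all | $N^{-1/2}(9/11)^N$ |
| adaptive | all | $N^{-3/7}(9/11)^N$ |
| adaptive | type-based | $(9/11)^N$ |

The last order is attained by the likelihood ratio test of $W_1^N$ against $W_2^N$, by Lemma 2(b) and Markov's inequality.

Now keep $H_1$, fix any $\mu\in(0,1)$, and let $H_2$ be the DMS with PD proportional to $W_1(x)3^{x/\mu}$. The tilted PD at this $\mu$ is the same $Q$. Formula (17), with $t_2=0$ and $h=(\log3)/\mu$, becomes
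$$\frac{h^2\xi^2}6+\frac{(1-\mu)h\xi t_1}9-\frac{7\mu(1-\mu)t_1^2}{54}.$$
The point $\mu$ is regular as before, and maximizing over $t_1$ gives
$$\theta=\frac{7\mu}{1+6\mu}.$$

**Remark.** Every $\theta\in(0,1)$ thus occurs with three letters and two states, whereas two DMS's with positive probabilities always give $\theta=1$.
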